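\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{defin}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\nb}{\bar n}
\newcommand{\pb}{\bar p}
\newcommand{\Hs}{\mathcal{H}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Exact Pose Regulation of an Aerial Suspended Axisymmetric Beam under
Parameter Uncertainty by an Oscillating Internal Force}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two admittance-controlled aerial robots can carry a beam on elastic cables
without exchanging messages. Gabellieri, Tognon, Sanalitro, and Franchi proved
that this system has an asymptotically stable equilibrium under parametric
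uncertainty, but that the equilibrium is displaced from the desired pose. This
work removes the displacement, with the same measurements. First, we show that
no controller based on those measurements can do so while keeping the robots at
rest. Then, we add a small oscillation to the internal force and let each robot
adapt slowly to its own response. We prove that the position and the axis of the
beam converge exponentially to their desired values, although its mass, inertia,
length, and center of mass, and the length and stiffness of both cables, are
unknown. The result holds for an axisymmetric beam, a non-vertical desired
attitude, any positive mean internal force, and double-integrator robots with
exact local measurements and equal clock rates. It is semiglobal: sufficiently
small frequency, amplitude, and adaptation gain cover any compact subset of an
open, full-measure set of parameters and initial states. The cables may become
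slack during the transient.
\end{abstract}

\section{Introduction}
\IEEEPARstart{C}{ables} offer a light and simple way for aerial robots to share a
load. For a beam, two robots suffice to control both the position and the
direction of the axis. They can even dispense with a data link, since each of
them feels the action of the other through its own cable. However, neither robot
then observes the load. The pose that the load reaches depends on the model
stored in the controllers, and a wrong model produces a wrong pose. This work
asks whether that error can be brought to zero without adding sensors or
messages.

\subsection{Related Works}
Leader-follower admittance control of a suspended load is developed
in~\cite{tagliabue}. For the beam with known parameters, \cite{tognon} shows that
a stretching internal force $t_L>0$ makes the desired pose asymptotically stable.

The closest work, and our starting point, is~\cite{source}. Its Theorems~2 and~3
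give the equilibria and their stability when the mass, length, and center of mass
(CoM) of the beam and the parameters of the cables are uncertain. The stable
equilibrium has an attitude error that decreases with $t_L$ but generically
never vanishes. It also has a position error, which is corrected
in~\cite{source} by measuring the load position. That paper further observes that
errors in the geometric and cable parameters leave no trace in the local
measurements at the equilibrium. Force biases are studied in the same framework
in~\cite{bias}.

Other treatments of uncertainty rest on different information. Integral action
for a bar on rigid cables is analyzed by linearization in~\cite{pereira}.
In~\cite{xu}, a uniform pipe on cables of unknown lengths is leveled by a law
that uses the force estimates of both robots. In~\cite{haji}, each quadrotor
estimates its share of the weight up to a bounded error, using a shared reference
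trajectory and its cable length. Decentralized adaptive control of a rigidly
grasped body is treated in~\cite{culbertson}. We are not aware of a result that
achieves zero pose error with the measurements and the uncertainties
of~\cite{source}.

Several ingredients of our design are known. Time-varying internal forces keep a
suspended load still while its carriers move in the literature on non-stop
flight, see~\cite{vangoor}. Exciting a system in the null space of its actuators
in order to identify it is an idea from flight control~\cite{buffington}. Our
resonators are internal models~\cite{francis}, the demodulation is that of
extremum seeking~\cite{krstic}, and the last step of the proof follows the
averaging approach to slow adaptation~\cite{riedle,teel}.

\subsection{Contributions and Outline}
We keep the model and the measurements of~\cite{source}, with the additional
assumptions that the inertia of the beam is symmetric about its axis and that
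the two onboard clocks run at the same rate. As there, only the leader knows the
desired position. For a non-vertical desired attitude and any $t_L>0$, the
contributions are the following:
\begin{itemize}
\item the attitude error found in~\cite{source} is shown to affect every
controller that uses those measurements and holds the robots at rest, even a
centralized one (Theorem~\ref{thm:rest});
\item an oscillating internal force is shown to reveal the errors that are hidden
at rest. The follower obtains the sign of the attitude error by comparing its own
responses at two frequencies, because the unknown compliance of its cable cancels
in the difference. The resulting averaged adaptation converges globally, provided
the robots do not start in exactly opposite phases (Theorem~\ref{thm:avg});
\item as the main result, the stability theorem of~\cite{source} for $t_L>0$ is
strengthened from asymptotic stability of a displaced pose to exponential
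convergence to the \emph{desired} pose (Theorem~\ref{thm:main}). For small enough
frequency, amplitude, and adaptation gain, this holds uniformly on any compact
subset of an open, full-measure set of parameters and initial states. The
parametric errors need not be small.
\end{itemize}

Sec.~\ref{sec:back} presents the model and the controller, and Sec.~\ref{sec:eq}
the equilibria and the target motion. Sec.~\ref{sec:role} studies the effect of
the oscillating internal force. The main result is proved in Sec.~\ref{sec:stab},
and Sec.~\ref{sec:concl} concludes.

\section{Background and Control Law}\label{sec:back}
The main symbols are collected in Table~\ref{tab}. The index $i=1$ denotes the
leader and $i=2$ the follower, and $s_1=1$, $s_2=-1$. Units are fixed once and
for all, so that all quantities are pure numbers. The dot product is extended
bilinearly to complex vectors.

\begin{table}[t]
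\centering
\caption{Notation}\label{tab}
\begin{tabular}{ll}
\toprule
$e_3$, $g$ & upward unit vector, gravity acceleration\\
$p$, $n$; $\pb$, $\nb$ & CoM and unit axis of the beam; their desired values\\
$m$, $J$, $h$ & mass, transverse inertia, axial angular momentum\\
$B_i$, $b_i$, $L$ & anchoring points, their distances from the CoM, $L=b_1+b_2$\\
$w_1$, $w_2$ & weight shares $mgb_2/L$ and $mgb_1/L$\\
$p_i$, $f_i$ & robot position, force of its cable on the load\\
$l_{0i}$, $c_i$ & rest length and compliance (inverse stiffness) of a cable\\
$t_L$ & mean internal force\\
$\Omega$, $a$, $\varepsilon$ & probing frequency, probing amplitude, adaptation gain\\
$x$, $z$, $\vartheta$ & mechanical and resonator state, adapted variables, parameters\\
\bottomrule
\end{tabular}
\end{table}

\subsubsection{Load Model}
The anchoring points are $B_i=p+s_ib_in$, with $|n|=1$. The cables exert no
torque about $n$. As in~\cite{source}, the attitude to be controlled is therefore
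$n$. The inertia being symmetric about $n$, the angular momentum is
$Jn\times\dot n+hn$ with $h$ constant, and
\begin{equation}\label{eq:load}
m\ddot p=f_1+f_2-mge_3,\qquad
Jn\times\ddot n+h\dot n=n\times\tau,\qquad \tau:=b_1f_1-b_2f_2 .
\end{equation}
A beam that does not spin about its axis has $h=0$.

\subsubsection{Robot and Cable Models}
Following~\cite{source}, robot $i$ commands its acceleration $\ddot p_i$ and
measures only $p_i$, $\dot p_i$, and $f_i$, in the world frame. Collisions and
actuator limits are not modeled. With $l_i=p_i-B_i$, the cable is the unilateral
spring
\begin{equation}\label{eq:cable}
f_i=\nabla U_i(l_i),\qquad U_i(l)=\frac{\max\{|l|-l_{0i},0\}^2}{2c_i}.
\end{equation}
The function $U_i$ is convex and has a Lipschitz gradient. When the cable is
taut, that is, $f_i\ne0$, relation \eqref{eq:cable} is smooth and has the smooth
inverse
\begin{equation}\label{eq:inv}
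l_i=\Lambda_i(f_i),\qquad \Lambda_i(f):=l_{0i}u(f)+c_if,\qquad u(f):=f/|f| .
\end{equation}
We write $u'$ and $u''$ for the first and second derivatives of $u$ in the
direction $\nb$.

\subsubsection{Controller with Constant Forcing}
Throughout, we fix $t_L>0$, a unit vector $\nb\ne\pm e_3$, symmetric
positive-definite gains $M_i$, $D_i$, $K_1$, and $K_2=0$. Let $\hat w_i$,
$\hat l_i$, $\hat c_i$, $\hat b$ be estimates of $w_i$, $l_{0i}$, $c_i$, $b_1$,
and set
\[
f_i^0=\hat w_ie_3+s_it_L\nb,\qquad \hat\Lambda_i(f)=\hat l_iu(f)+\hat c_if .
\]
The controller of~\cite{source} is
\begin{equation}\label{eq:old}
M_i\ddot p_i=-D_i\dot p_i-K_ip_i-f_i+\pi_i ,
\end{equation}
with the constant inputs $\pi_1=K_1(\pb+\hat b\nb+\hat\Lambda_1(f_1^0))+f_1^0$
and $\pi_2=f_2^0$. By \cite[Theorems~2 and~3]{source}, the stable attitude is
\begin{equation}\label{eq:nplus}
n^+=\frac{t_L\nb+de_3}{|t_L\nb+de_3|},\qquad d:=w_2-\hat w_2 ,
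\end{equation}
where $d=\xi g/L$ in the notation of that paper. Thus $n^+\ne\nb$ whenever
$d\ne0$.

\subsubsection{Controller with Oscillating Internal Force}
We retain \eqref{eq:old} but generate $\pi_i$ dynamically. Robot $i$ holds a
phase $\varphi_i$ and two amplitudes $\alpha_i,\sigma_i$, where
$\alpha_2:=\hat w_2$. Its force reference is
\begin{equation}\label{eq:fd}
f_i^d=f_i^0+s_ia\delta_i\nb,\qquad
\delta_i=\sum_{j=1}^4A_{ij}\cos j\varphi_i,\qquad
(A_{i1},\dots,A_{i4})=(1,\alpha_i,\sigma_i,1),
\end{equation}
and the position feedforward terms are
\[
q_1=\pb+\hat b\nb+\hat\Lambda_1(f_1^d),\qquad q_2=\hat\Lambda_2(f_2^d).
\]
Fix any $\mu>0$. For each $j\in\Hs:=\{1,2,3,4,8\}$, robot $i$ integrates a
virtual resonator with state $r_{ij}\in\R^3$,
\begin{equation}\label{eq:res}
\mu(\ddot r_{ij}+j^2\Omega^2r_{ij})=f_i^d-f_i .
\end{equation}
With $y_i=p_i-q_i-\sum_jr_{ij}$ and
$v_i=\dot p_i-\Omega\,\partial_{\varphi_i}q_i-\sum_j\dot r_{ij}$, it commands
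\begin{equation}\label{eq:ctrl}
\ddot p_i=\Omega^2\partial^2_{\varphi_i}q_i+\sum_{j\in\Hs}\ddot r_{ij}
+M_i^{-1}\big(-D_iv_i-K_iy_i-f_i+f_i^d\big).
\end{equation}
The adaptation uses the demodulated signals
\[
\rho_{ij}=\frac2a\,\ee^{-\I j\varphi_i}r_{ij}\quad(1\le j\le4),\qquad
\rho_{i8}=\frac2{a^2}\,\ee^{-8\I\varphi_i}r_{i8}.
\]
Both robots update their cable models by
\begin{equation}\label{eq:adC}
\dot{\hat l}_i=\varepsilon\re\big(u''(f_i^0)\cdot\rho_{i8}\big),\qquad
\dot{\hat c}_i=\varepsilon s_i\re(\nb\cdot\rho_{i1}).
\end{equation}
In addition, the follower runs
\begin{equation}\label{eq:adF}
\dot\varphi_2=\Omega,\qquad
\dot{\hat w}_2=\varepsilon\re\big(e_3\cdot(\rho_{24}-\rho_{21})\big),\qquad
\dot\sigma_2=\varepsilon(\nb\cdot y_2-\sigma_2),
\end{equation}
and the leader runs
\begin{equation}\label{eq:adL}
\begin{gathered}
\dot\varphi_1=\Omega+\varepsilon\im(\nb\cdot\rho_{11}),\qquad
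\dot{\hat w}_1=\varepsilon\,e_3\cdot(f_1-f_1^d),\\
\dot\alpha_1=\varepsilon\re(\nb\cdot\rho_{12}),\qquad
\dot\sigma_1=\varepsilon\re(\nb\cdot\rho_{13}),\qquad
\dot{\hat b}=\varepsilon\,
\frac{\alpha_1(\nb\cdot\pb-\sigma_1)-\hat w_1\hat b}{1+\alpha_1^2}.
\end{gathered}
\end{equation}

\begin{rmk}
Each robot uses only its own measurements and variables, and the follower does
not use $\pb$. Harmonics $1$ and $4$ correct the attitude, while harmonics $1$
and $8$ identify the cables. Harmonics $2$ and $3$ serve only to locate the CoM.
Their amplitudes at the follower are its estimates of $w_2$ and $\nb\cdot B_2$.
The leader recovers them by adjusting its own amplitudes until the load stops
shaking, and then applies the lever rule $w_1b_1=w_2b_2$. In this sense the
cables provide implicit communication, as they do in~\cite{tognon}.
\end{rmk}

\subsubsection{Closed-loop Model}
Write $\varphi_i=\Omega t+\psi_i$, with $\psi_2=0$ and $\psi_1=\psi$. Neither
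robot knows the offset $\psi$. Let $x$ collect $p,n,p_i,r_{ij}$ and their
velocities, and let
\begin{align*}
z&=(\psi,\hat w_2,\hat w_1,\hat l_1,\hat l_2,\hat c_1,\hat c_2,
\alpha_1,\sigma_1,\sigma_2,\hat b)\in\mathcal Z:=(-\pi,\pi)\times\R^{10},\\
\vartheta&=(m,J,b_1,b_2,l_{01},l_{02},c_1,c_2,h,\pb)\in\R_{>0}^8\times\R\times\R^3 .
\end{align*}
The closed loop has the form
\begin{equation}\label{eq:cl}
\dot x=X(t,x,z,a,\vartheta),\qquad \dot z=\varepsilon Z(t,x,z,a,\vartheta),
\end{equation}
with period $T=2\pi/\Omega$ in $t$. Since $\nb$ is not vertical, $f_i^d\neq0$
whenever $|a\delta_i|<t_L$, which holds on any compact subset of $\mathcal Z$ for
small $a$. There, $X$ and, for $a\ne0$, $Z$ are locally Lipschitz, and they are
smooth where both cables are taut.

\begin{defin}[Admissible parameters]
$\Theta$ is the open set of the vectors $\vartheta$ such that
\begin{equation}\label{eq:slow}
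64J\Omega^2+8|h|\Omega<Lt_L|\nb\times e_3| .
\end{equation}
\end{defin}
This condition places all the probing frequencies below the rocking resonances
of the beam. Any compact set of parameters lies in $\Theta$ if $\Omega$ is small
enough. From now on, $\vartheta\in\Theta$.

\begin{defin}[Frozen and unprobed systems]
The \emph{frozen system} is $\dot x=X$ with $z$ constant. The \emph{unprobed
system} is the frozen system with $a=0$, which is autonomous.
\end{defin}
In the frozen system $v_i=\dot y_i$, and \eqref{eq:ctrl} becomes
\begin{equation}\label{eq:y}
M_i\ddot y_i+D_i\dot y_i+K_iy_i=f_i^d-f_i .
\end{equation}

\section{Equilibria and Target Motion under Uncertainty}\label{sec:eq}
We begin by explaining why the robots have to move.

\begin{thm}[robots at rest]\label{thm:rest}
Consider the rest state of \eqref{eq:load}--\eqref{eq:cable} with
$(p,n)=(\pb,\nb)$ and $f_i=w_ie_3+s_it_L\nb$. For every small $\Delta$, there are
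parameters and a corresponding rest state, both at distance $O(|\Delta|)$ from the
given ones, with the same robot positions, the same cable forces, and the
attitude
\[
n_\Delta=\frac{t_L\nb+\Delta e_3}{|t_L\nb+\Delta e_3|}.
\]
Hence, no deterministic causal controller fed by $(p_i,\dot p_i,f_i)_{i=1,2}$ can
both hold the given state at rest and achieve $n\to\nb$ for all nearby parameters
and initial states.
\end{thm}
\begin{proof}
Keep $m$ and $L$, and increase $b_1$ by $L\Delta/(mg)$. The forces still balance
the weight. Moreover, $\tau=b_1mge_3-Lf_2$ becomes $L(t_L\nb+\Delta e_3)$, which
is parallel to $n_\Delta$. The relative position
$p_1-p_2=\Lambda_1(f_1)+Ln-\Lambda_2(f_2)$ is preserved if the rest lengths
change by amounts $\Delta_1,\Delta_2$ such that
\[
\Delta_1u(f_1)-\Delta_2u(f_2)=L(\nb-n_\Delta).
\]
Since $f_1\times f_2=mgt_L\,\nb\times e_3\ne0$, the vectors $u(f_1),u(f_2)$ are a
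basis of the plane spanned by $\nb$ and $e_3$. So there is a solution of size
$O(|\Delta|)$. Choose $p$ so that $p_1$ is unchanged. Started from the same
internal state, the controller receives the same signals in the two cases, and it
therefore holds the second state at rest too.
\end{proof}

The proposed controller admits instead a motion in which the robots oscillate and
the load stays still. Let $z^*=z^*(\vartheta)$ be given by
\[
\psi=0,\quad \hat w_i=w_i,\quad \hat l_i=l_{0i},\quad \hat c_i=c_i,\quad
\alpha_1=w_2,\quad \sigma_1=\sigma_2=\nb\cdot\pb-b_2,\quad \hat b=b_1 .
\]

\begin{lem}[target motion]\label{lem:target}
For small $a>0$ and every $\varepsilon$, system \eqref{eq:cl} has the
$T$-periodic solution $(x^*(t),z^*)$ defined by
\[
p=\pb,\qquad n=\nb,\qquad r_{ij}=0,\qquad p_i=\pb+s_ib_i\nb+\Lambda_i(f_i^d(t)).
\]
The function $Z$ vanishes identically along it.
\end{lem}
\begin{proof}
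By \eqref{eq:inv}, $f_i=f_i^d$. At $z^*$ we have $\delta_1=\delta_2$, so
$f_1+f_2=mge_3$ and $\tau=L(t_L+a\delta_1)\nb$. Thus \eqref{eq:load} and
\eqref{eq:res} hold. Also $y_1=0$ and $y_2=\pb-b_2\nb$, so \eqref{eq:y} holds.
Finally, all the terms multiplied by $\varepsilon$ in
\eqref{eq:adC}--\eqref{eq:adL} vanish, the last one because $w_2b_2=w_1b_1$.
\end{proof}

We next describe the unprobed system for arbitrary estimates. With $d$ and $n^+$
as in \eqref{eq:nplus}, define
\begin{equation}\label{eq:fe}
f_2^e=f_2^0,\qquad f_1^e=(w_1+d)e_3+t_L\nb,\qquad \kappa=L|t_L\nb+de_3| .
\end{equation}
Both forces have a nonzero horizontal component, and
\begin{equation}\label{eq:kappa}
f_1^e+f_2^e=mge_3,\qquad b_1f_1^e-b_2f_2^e=\kappa n^+,\qquad
\kappa\ge Lt_L|\nb\times e_3|>64J\Omega^2+8|h|\Omega .
\end{equation}

\begin{thm}[unprobed system]\label{thm:unprobed}
For each $(z,\vartheta)\in\mathcal Z\times\Theta$, the unprobed system has exactly
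two equilibria $x^\pm(z,\vartheta)$. They depend smoothly on $(z,\vartheta)$ and
satisfy $f_i=f_i^e$ and $n=\pm n^+$. The linearization at $x^+$ is Hurwitz. Every
solution converges to $x^+$ or to $x^-$, and the initial states that lead to $x^-$
form a set of measure zero.
\end{thm}
\begin{proof}
\emph{Equilibria.} At rest, \eqref{eq:y} with $K_2=0$ gives $f_2=f_2^e$. Then
\eqref{eq:load} gives $f_1=f_1^e$ and $n=\pm n^+$. The remaining equations give
\begin{equation}\label{eq:eqval}
y_1=K_1^{-1}(f_1^0-f_1^e),\qquad
r_{ij}=\frac{f_i^0-f_i^e}{\mu j^2\Omega^2},\qquad l_i=\Lambda_i(f_i^e).
\end{equation}
The variables $(y_1,r_{ij},l_1,l_2,n)$ parametrize the configuration, which is
therefore determined.

\emph{Convergence.} Let a tilde denote the deviation from the value at $x^+$. We
add the energy of the resonators to the Lyapunov function of~\cite{tognon,source}:
\begin{align*}
V={}&\tfrac m2|\dot p|^2+\tfrac J2|\dot n|^2-\kappa\,n^+\!\cdot n
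+\tfrac12\tilde y_1^\top K_1\tilde y_1\\
&+\sum_i\Big(\tfrac12\dot y_i^\top M_i\dot y_i+U_i(l_i)-f_i^e\cdot l_i
+\tfrac\mu2\sum_{j}\big(|\dot r_{ij}|^2+j^2\Omega^2|\tilde r_{ij}|^2\big)\Big).
\end{align*}
The function $U_i(l)-f_i^e\cdot l$ is convex and coercive, and its only minimizer
is $\Lambda_i(f_i^e)$. Hence $V$ is $C^1$, has compact sublevel sets, and has
$x^+$ as its only minimizer. By \eqref{eq:load} and \eqref{eq:kappa}, the first
three terms have derivative $\sum_i(f_i-f_i^e)\cdot\dot B_i$. The cable terms have
derivative $\sum_i(f_i-f_i^e)\cdot(\dot p_i-\dot B_i)$. By \eqref{eq:res} and
\eqref{eq:y}, the other terms contribute
$\sum_i\big((f_i^e-f_i)\cdot\dot p_i-\dot y_i^\top D_i\dot y_i\big)$. Whether or
not the cables are taut, it follows that
\begin{equation}\label{eq:Vdot}
\dot V=-\sum_i\dot y_i^\top D_i\dot y_i .
\end{equation}

To apply LaSalle's principle~\cite[Theorem~4.4]{khalil}, consider a bounded
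solution with $\dot y_i\equiv0$. By \eqref{eq:y}, both forces are constant and
$f_2=f_2^e$. Then $\ddot p$ is constant, so boundedness makes $p$ constant and
$f_1=f_1^e$. Thus both $l_i$ are constant. By \eqref{eq:res}, each $r_{ij}$ is a
constant plus a sinusoid of frequency $j\Omega$. Consequently,
$n=(p_1-l_1-p)/b_1$ is a trigonometric polynomial in $\Omega t$ of degree at most
$8$. It satisfies
\begin{equation}\label{eq:top}
Jn\times\ddot n+h\dot n=\kappa\,n\times n^+ .
\end{equation}
Let $\zeta=n^+\cdot n$. Equation \eqref{eq:top} conserves
$\frac J2|\dot n|^2-\kappa\zeta$ and $Jn^+\cdot(n\times\dot n)+h\zeta$. The
identity
\[
\dot\zeta^2=(1-\zeta^2)|\dot n|^2-\big(n^+\cdot(n\times\dot n)\big)^2
\]
therefore expresses $\dot\zeta^2$ as a cubic in $\zeta$ with leading coefficient
$-2\kappa/J$. If $\zeta$ had trigonometric degree $k\ge1$, the two sides would have
degrees $2k$ and $3k$. Hence $\zeta$ is constant. If $|\zeta|<1$, then $n$ rotates
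about $n^+$ at a constant rate $\nu$ with $|\nu|\le8\Omega$, and \eqref{eq:top}
gives $\kappa=J\nu^2\zeta-h\nu$, contrary to \eqref{eq:kappa}. So $n=\pm n^+$, the
$p_i$ are constant, and so is $\sum_jr_{ij}$. Since the frequencies are distinct,
each $r_{ij}$ is constant. The solution is thus an equilibrium. Limit sets are
connected, so every solution converges to $x^+$ or $x^-$.

\emph{Hyperbolicity.} Suppose that the linearization at $x^\pm$ has an eigenvalue
$\I\nu$, $\nu\in\R$. Take a corresponding nonzero real solution, sinusoidal or
constant, and mark its components with a check. Both equilibria are critical
points of $V$, so the quadratic part of $V$ satisfies \eqref{eq:Vdot} along this
solution. By periodicity, $\check y_i$ is constant. If $\nu\ne0$, this gives
$\check y_i=0$, then $\check f_i=0$ and $\check p=0$. If $\nu=0$, then $K_2=0$ gives
$\check f_2=0$, whence $\check f_1=0$ and $\check y_1=0$. In both cases
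$\check l_i=0$, and $\check r_{ij}=0$ unless $|\nu|=j\Omega$. Moreover,
\begin{equation}\label{eq:linmode}
J\ddot{\check n}\mp h\,n^+\times\dot{\check n}\pm\kappa\check n=0,\qquad
\check y_i+\sum_j\check r_{ij}=\check p+s_ib_i\check n .
\end{equation}
If $|\nu|\le8\Omega$, the first equation and \eqref{eq:kappa} give $\check n=0$. If
$|\nu|>8\Omega$, the second one does. The second equation now yields
$\check r_{ij}=0$ when $\nu\ne0$, and $\check p=\check y_2=0$ when $\nu=0$. The
solution is zero, a contradiction.

The equilibrium $x^+$ is Lyapunov stable and hyperbolic, so its linearization is
Hurwitz. A small rotation of $n$ away from $-n^+$, with the other coordinates
fixed, gives $V<V(x^-)$, and the solution then tends to $x^+$. Hence the
hyperbolic point $x^-$ has an unstable eigenvalue, and its local stable manifold
has measure zero. The states attracted by $x^-$ lie in the preimages of this
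manifold under the time-$k$ maps, $k\in\mathbb N$. Those maps have locally
Lipschitz inverses, so the preimages have measure zero.
\end{proof}

\begin{defin}[Admissible data]\label{def:B}
$\mathcal B$ is the set of triples $(x,z,\vartheta)$, with $z\in\mathcal Z$ and
$\vartheta\in\Theta$, such that the solution of the unprobed system starting at
$x$ converges to $x^+(z,\vartheta)$.
\end{defin}
By Theorem~\ref{thm:unprobed} and continuous dependence, $\mathcal B$ is open. For
\emph{every} $(z,\vartheta)$ it contains almost every $x$, including all those
with $V(x)<V(x^+)+2\kappa=V(x^-)$.

\section{The Role of the Oscillating Internal Force}\label{sec:role}
In this section we compute what the robots observe when the estimates are frozen,
and we show that these observations drive the estimates to $z^*$.

\subsection{Periodic response}
The vector $n^+$ always belongs to the open hemisphere centered at the horizontal
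direction of $\nb$. Differences of states near $x^+$ are taken in a fixed chart of
this hemisphere.

\begin{lem}\label{lem:per}
Let $(z,\vartheta)$ range over a compact subset of $\mathcal Z\times\Theta$. There
are $a_1,R>0$, $\beta\in(0,1)$, and Euclidean norms $|\cdot|_z$, depending smoothly
on $(z,\vartheta)$, with the following properties for $|a|\le a_1$. The frozen
system has a unique $T$-periodic solution $\chi(t,z)$ near $x^+$. It is smooth in
$(t,z,a,\vartheta)$, equals $x^+$ for $a=0$, and equals $x^*(t)$ for $z=z^*$. The
period map $\Pi$ satisfies
\begin{equation}\label{eq:contr}
|\Pi(\chi(0,z)+\eta)-\chi(0,z)|_z\le\beta|\eta|_z\qquad\text{for }|\eta|_z\le R,
\end{equation}
and the cables remain taut along these solutions.
\end{lem}
\begin{proof}
Let $\mathcal A$ be the Hurwitz matrix of Theorem~\ref{thm:unprobed}. Let $Q$ solve
$\mathcal A^\top Q+Q\mathcal A=-I$, and set $|\eta|_z^2=\eta^\top Q\eta$. For $a=0$,
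the derivative of $\Pi$ at $x^+$ is $\ee^{T\mathcal A}$, which is a strict
contraction in this norm, uniformly on the compact set. The implicit function
theorem gives $\chi$. Continuity gives \eqref{eq:contr} and tautness for small
$a_1$ and $R$. The identity $\chi(t,z^*)=x^*(t)$ follows from
Lemma~\ref{lem:target} and uniqueness.
\end{proof}

Let $\bar\rho_{ij}$ be the mean of $\rho_{ij}$ along $\chi$, and let
$P=I-n^+n^{+\top}$. For $1\le j\le8$, set $\kappa_j=\kappa-Jj^2\Omega^2$ and
\[
G_jv=\frac{\kappa_jPv+\I j\Omega h\,n^+\times v}{\kappa_j^2-(j\Omega h)^2},\qquad
\gamma_j=\frac1{\kappa_j-(j\Omega h)^2/\kappa_j}.
\]
Among the components of $z$, these quantities depend only on $d$. By
\eqref{eq:kappa}, $\kappa_j-j\Omega|h|$ has a positive lower bound independent of
$d$. Hence $G_j$ is bounded uniformly in $d$, and
\begin{equation}\label{eq:G}
\re G_j=\gamma_jP,\qquad \nb\cdot G_j\nb=\gamma_j|P\nb|^2,\qquad 0<\gamma_1<\gamma_4 .
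\end{equation}
Since $P(t_L\nb+de_3)=0$, we also have
\begin{equation}\label{eq:Pn}
P\nb=-\frac d{t_L}Pe_3 .
\end{equation}

\begin{lem}\label{lem:resp}
The $\bar\rho_{ij}$ extend to $a=0$ as smooth functions of $(z,a,\vartheta)$. Put
$C_{ij}=A_{ij}\ee^{\I j\psi_i}$ and
\[
N_i=l_{0i}u'(f_i^e)-\hat l_iu'(f_i^0)+(c_i-\hat c_i)\nb\in\R^3 .
\]
At $a=0$ and for $1\le j\le4$,
\begin{align}
\bar\rho_{ij}&=s_iA_{ij}N_i+\ee^{-\I j\psi_i}
\Big(\frac{C_{2j}-C_{1j}}{mj^2\Omega^2}\,\nb
+s_ib_i(b_1C_{1j}+b_2C_{2j})G_j\nb\Big),\label{eq:rho}\\
\bar\rho_{i8}&=\tfrac14\big(l_{0i}u''(f_i^e)-\hat l_iu''(f_i^0)\big)+H_i(\psi,d),
\label{eq:rho8}
\end{align}
where $H_i$ is smooth and $H_i(\psi,0)=0$.
\end{lem}
\begin{proof}
Write $[v]_j=\frac2T\int_0^Tv(t)\ee^{-\I j\Omega t}dt$, and let $j\in\Hs$. Applying
$[\cdot]_j$ to the $j$-th equation \eqref{eq:res} gives the exact identity
\begin{equation}\label{eq:track}
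[f_i]_j=[f_i^d]_j .
\end{equation}
The other resonators then have $[r_{ik}]_j=0$, $k\ne j$. The matrix
$K_i-j^2\Omega^2M_i+\I j\Omega D_i$ is invertible because $D_i>0$, so \eqref{eq:y}
gives $[y_i]_j=0$. Therefore
\begin{equation}\label{eq:rj}
[r_{ij}]_j=[p_i-q_i]_j
=[p]_j+s_ib_i[n]_j+[\Lambda_i(f_i)-\hat\Lambda_i(f_i^d)]_j .
\end{equation}

Let a superscript $(k)$ denote the coefficient of $a^k$ in the Taylor expansion
along $\chi$. The term $\chi^{(1)}$ is the periodic solution of a Hurwitz linear
system forced by the $\delta_i$ and their derivatives. So it contains only the
harmonics $1,\dots,4$. Thus $[r_{ij}]_j$ vanishes at $a=0$, and $[r_{i8}]_8$ vanishes
there together with its first derivative in $a$. Taylor's formula with integral
remainder gives the smooth extensions. From \eqref{eq:track} we also obtain
\[
f_i^{(1)}=s_i\delta_i\nb,\qquad \tau^{(1)}=(b_1\delta_1+b_2\delta_2)\nb,\qquad
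[f_i^{(2)}]_8=[\tau^{(2)}]_8=0 .
\]

We evaluate the three terms of \eqref{eq:rj}. We have $[\delta_i]_j=C_{ij}$ for
$j\le4$, and $[\delta_i^2]_8=\frac12\ee^{8\I\psi_i}$. Expanding $\Lambda_i$ and
$\hat\Lambda_i$ thus gives the first terms of \eqref{eq:rho} and \eqref{eq:rho8}.
Next, \eqref{eq:load} and \eqref{eq:track} give
$-mj^2\Omega^2[p]_j=a(C_{1j}-C_{2j})\nb$ for $j\le4$, and $[p]_8=0$.

For the last term, let $\mathcal Lv=J\ddot v-h\,n^+\times\dot v+\kappa v$ for
$v\perp n^+$. At harmonic $j$, the inverse of $\mathcal L$ is $G_j$. Expand the
rotational equation in \eqref{eq:load} and take its cross product with $n^+$.
Together with $|n|=1$, this gives $n^{(1)}\perp n^+$ and
\[
\mathcal Ln^{(1)}=P\tau^{(1)},\qquad
\mathcal L(Pn^{(2)})=P\tau^{(2)}-(n^+\!\cdot\tau^{(1)})\,n^{(1)},\qquad
n^+\!\cdot n^{(2)}=-\tfrac12|n^{(1)}|^2 .
\]
The first equation yields $[n^{(1)}]_j=(b_1C_{1j}+b_2C_{2j})G_j\nb$, which completes
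\eqref{eq:rho}. In the other two, harmonic $8$ arises only from products of two
fourth harmonics. Since $A_{i4}=1$, these depend on $z$ only through $(\psi,d)$.
Each product contains the factor $[n^{(1)}]_4$, which vanishes for $d=0$ by
\eqref{eq:Pn}. So $H_i=s_ib_i\ee^{-8\I\psi_i}[n^{(2)}]_8$ has the stated properties.
\end{proof}

\subsection{Averaged adaptation}
Define the averaged vector field
\[
F(z,a,\vartheta)=\frac1T\int_0^TZ(t,\chi(t,z),z,a,\vartheta)\,dt .
\]
By Lemma~\ref{lem:resp}, $F$ is smooth up to and including $a=0$, where it is
defined on all of $\mathcal Z\times\Theta$. By Lemmas~\ref{lem:target}
and~\ref{lem:per},
\begin{equation}\label{eq:Fzero}
F(z^*,a,\vartheta)=0\quad\text{for all small }a .
\end{equation}

\begin{thm}[averaged adaptation]\label{thm:avg}
For every $\vartheta\in\Theta$, the equilibrium $z^*$ of
$\dot z=F(z,0,\vartheta)$ has a Hurwitz Jacobian and attracts all of $\mathcal Z$.
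\end{thm}
\begin{proof}
We show that the system is a cascade.

\emph{Phase and attitude.} Since $N_1$ is real, \eqref{eq:rho} and \eqref{eq:G} give
\begin{equation}\label{eq:psi}
\dot\psi=-\Big(\frac1{m\Omega^2}+b_1b_2\gamma_1|P\nb|^2\Big)\sin\psi .
\end{equation}
In $\bar\rho_{24}-\bar\rho_{21}$ the cable term $N_2$ cancels, so this difference
depends only on $(\psi,d)$. For $\psi=0$ it equals $-b_2L(G_4-G_1)\nb$. Using
\eqref{eq:G} and \eqref{eq:Pn}, we get
\begin{equation}\label{eq:d}
\dot d=-\omega(d)\,d+O(|\psi|),\qquad
\omega(d)=\frac{b_2L}{t_L}(\gamma_4-\gamma_1)|Pe_3|^2 .
\end{equation}
Here $\omega>0$ because $n^+$ is not vertical, and the remainder is uniform in $d$
because the $G_j$ are bounded. By \eqref{eq:psi}, $|\tan(\psi/2)|$ decreases at an
exponential rate of at least $1/(m\Omega^2)$. Thus $\psi$ stays in $(-\pi,\pi)$ and
is integrable, and \eqref{eq:d} shows that $d$ is bounded. Then $\omega(d)$ is
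bounded away from zero, so $d\to0$. The Jacobian of
\eqref{eq:psi}--\eqref{eq:d} at the origin is triangular with negative diagonal.

\emph{Remaining variables.} Let a tilde now denote the deviation from $z^*$. In
each line below, $E$ stands for a smooth function of $(\psi,d)$ and of the
variables of the preceding lines, which vanishes when all of them take their
values in $z^*$. It may differ at each occurrence. Note that
$f_i^e=f_i^0=\bar f_i:=w_ie_3+s_it_L\nb$ when $d=\tilde w_1=0$, and that $N_i=0$ when
in addition $\tilde l_i=\tilde c_i=0$. Substituting \eqref{eq:fe}, \eqref{eq:rho},
and \eqref{eq:rho8} into \eqref{eq:adC}--\eqref{eq:adL} gives
\begin{align*}
\dot{\tilde w}_1&=-\tilde w_1+d,\\
\dot{\tilde l}_i&=-\big(\tfrac14|u''(\bar f_i)|^2+E\big)\tilde l_i+E,\\
\dot{\tilde c}_i&=-\tilde c_i+E,\\
\dot{\tilde\alpha}_1&=-\Big(\frac1{4m\Omega^2}+E\Big)\tilde\alpha_1+E,\\
\frac{d}{dt}\begin{bmatrix}\tilde\sigma_1\\ \tilde\sigma_2\\ \tilde b\end{bmatrix}
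&=\left(\begin{bmatrix}-\nu_1&\nu_1&0\\0&-1&1\\-\nu_3&0&-\nu_2\end{bmatrix}+E\right)
\begin{bmatrix}\tilde\sigma_1\\ \tilde\sigma_2\\ \tilde b\end{bmatrix}+E,
\end{align*}
where
\[
\nu_1=\frac1{9m\Omega^2},\qquad \nu_2=\frac{w_1}{1+w_2^2},\qquad
\nu_3=\frac{w_2}{1+w_2^2}.
\]
For the row of $\sigma_2$ we used that, at $x^+$,
\[
y_2=q_1+y_1+\sum_jr_{1j}-\Lambda_1(f_1^e)-Ln^++\Lambda_2(f_2^e)-\hat\Lambda_2(f_2^0)
=\pb+(\hat b-L)\nb+E
\]
by \eqref{eq:eqval}.

Differentiating $|u|^2=1$ twice gives $u\cdot u''=-|u'|^2$. Moreover,
$u'(\bar f_i)\ne0$ because $\bar f_i$ is not parallel to $\nb$. Hence
$u''(\bar f_i)\ne0$. The constant $3\times3$ matrix has characteristic polynomial
$(s+\nu_1)(s+1)(s+\nu_2)+\nu_1\nu_3$. By the Routh criterion, it is Hurwitz if
\[
(1+\nu_1)(1+\nu_2)(\nu_1+\nu_2)>\nu_1\nu_3 ,
\]
which holds since $\nu_3\le\frac12$. The full Jacobian at $z^*$ is therefore block
triangular with Hurwitz diagonal blocks.

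Each line is affine in its own variables. Once the preceding variables converge,
its coefficient matrix tends to a Hurwitz matrix and its forcing tends to zero. So
its solutions exist for all positive times and tend to zero. The claim follows by
induction on the lines.
\end{proof}

\begin{rmk}
Equation \eqref{eq:d} has a mechanical reading. Two opposite forces along $\nb$
leave the beam still if $n^+=\nb$, and rock it otherwise. The follower cannot tell
this rocking from the deformation of its cable at a single frequency. However, a
massless cable responds equally at all frequencies, whereas the rocking grows
toward resonance.
\end{rmk}

\section{Stability Analysis}\label{sec:stab}
We can now state the main result, which concerns the full nonlinear closed loop.

\begin{thm}[exact pose regulation]\label{thm:main}
Consider the axisymmetric beam \eqref{eq:load} on the unilateral cables
\eqref{eq:cable}, under the controller \eqref{eq:fd}--\eqref{eq:adL}, with $t_L>0$,
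$\nb\ne\pm e_3$, $K_2=0$, and arbitrary $M_i,D_i,K_1,\mu>0$. Let $\mathcal C$ be any
compact subset of the set $\mathcal B$ of Definition~\ref{def:B}; in particular,
\eqref{eq:slow} holds on $\mathcal C$. There exist $a_0,\lambda>0$ and, for each
$a\in(0,a_0]$, constants $\varepsilon_0,C>0$ with the following property. If
$0<\varepsilon\le\varepsilon_0$ and $(x(0),z(0),\vartheta)\in\mathcal C$, then the
solution of \eqref{eq:cl} exists for all $t\ge0$ and
\begin{equation}\label{eq:main}
|x(t)-x^*(t)|+|z(t)-z^*|
\le C\ee^{-\lambda\varepsilon t}\big(|x(0)-x^*(0)|+|z(0)-z^*|\big).
\end{equation}
In particular, $(p,n,\dot p,\dot n)\to(\pb,\nb,0,0)$ exponentially, and the
estimates $\hat w_i,\hat l_i,\hat c_i,\hat b$ converge exponentially to the true
values.
\end{thm}
\begin{proof}
By compactness, it suffices to prove the claim on a neighborhood of an arbitrary
point $(x^\circ,z^\circ,\vartheta^\circ)\in\mathcal B$.

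\emph{Step 1: contraction of the averaged flow.} Let $\Phi_s$ be the flow of $F$.
Choose a compact convex set $\mathcal K_0\subset\mathcal Z$ containing $z^\circ$ and
$z^*(\vartheta^\circ)$ in its interior. For $(a,\vartheta)=(0,\vartheta^\circ)$,
Theorem~\ref{thm:avg} implies that $\Phi_s\to z^*$ uniformly on $\mathcal K_0$. Since
the Jacobian at $z^*$ is Hurwitz, the variational equation also gives $D\Phi_s\to0$
uniformly on $\mathcal K_0$. Hence there are $S>0$ and a compact convex set
$\mathcal K_1\subset\mathcal Z$ such that
\begin{equation}\label{eq:open}
\Phi_S(\mathcal K_0)\subset\operatorname{int}\mathcal K_0,\qquad
\max_{\mathcal K_0}\|D\Phi_S\|<\tfrac14,\qquad
\Phi_{[0,S]}(\mathcal K_0)\subset\operatorname{int}\mathcal K_1 .
\end{equation}
Apply Lemma~\ref{lem:per} with $z$ in a compact neighborhood of $\mathcal K_1$ and
$\vartheta$ in a closed ball $\mathcal U$ about $\vartheta^\circ$. As $F$ is smooth, we
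can shrink $\mathcal U$ and $a_1$ so that \eqref{eq:open} holds and
$z^*(\vartheta)\in\mathcal K_0$ for all $\vartheta\in\mathcal U$ and $0\le a\le a_1$. By
\eqref{eq:Fzero},
\begin{equation}\label{eq:quarter}
|\Phi_S(z)-z^*|\le\tfrac14|z-z^*|\qquad(z\in\mathcal K_0).
\end{equation}

\emph{Step 2: one period.} Fix $a\in(0,a_1]$. Below, $C$ denotes constants that may
depend on $a$, but not on $\varepsilon$, $k$, or $\vartheta\in\mathcal U$. For a
solution of \eqref{eq:cl}, set
\[
z_k=z(kT),\qquad \eta_k=|x(kT)-\chi(0,z_k)|_{z_k},\qquad W_k=\eta_k+|z_k-z^*| .
\]
Suppose that
\begin{equation}\label{eq:tube}
z_k\in\mathcal K_1,\qquad \eta_k\le R .
\end{equation}
For small $\varepsilon$, the solution exists on $[kT,(k+1)T]$ and stays in a fixed
compact set where $X$ and $Z$ are smooth. Since $\chi(t,z^*)=x^*(t)$, Gronwall's
inequality bounds its distance from $(x^*(t),z^*)$ on this interval by $CW_k$. As
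$Z$ vanishes along $(x^*,z^*)$, we get $|\dot z|\le C\varepsilon W_k$.

By Gronwall's inequality again, $x(t)$ is within $C\varepsilon W_k$ of the frozen
solution with estimates $z_k$ that starts from $x(kT)$. Hence it is within
$C(\eta_k+\varepsilon W_k)$ of $\chi(t,z_k)$. The first of these bounds, together with
\eqref{eq:contr} and the smooth dependence of $\chi$ and $|\cdot|_z$ on $z$, gives
\begin{equation}\label{eq:fast}
\eta_{k+1}\le\beta\eta_k+C\varepsilon W_k .
\end{equation}
Integrating $\dot z=\varepsilon Z$ and using the second bound gives
\[
|z_{k+1}-z_k-\varepsilon TF(z_k)|\le C\varepsilon(\eta_k+\varepsilon W_k).
\]
By \eqref{eq:Fzero}, also
$|\Phi_{\varepsilon T}(z_k)-z_k-\varepsilon TF(z_k)|\le C\varepsilon^2W_k$. Thus
\begin{equation}\label{eq:slowstep}
|z_{k+1}-\Phi_{\varepsilon T}(z_k)|\le C\varepsilon\eta_k+C\varepsilon^2W_k .
\end{equation}

\emph{Step 3: many periods.} Assume that
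\begin{equation}\label{eq:start}
z_0\in\mathcal K_0,\qquad \eta_0\le R/2,
\end{equation}
and let $k_*=\lfloor S/(\varepsilon T)\rfloor$. Consider $k\le k_*$ such that
\eqref{eq:tube} holds at all earlier indices. Step~2 shows that $W$ grows by a
factor of at most $1+C\varepsilon$ per period, so $W_k\le CW_0$. Then
\eqref{eq:fast} gives
\begin{equation}\label{eq:b1}
\eta_k\le\beta^k\eta_0+C\varepsilon W_0 .
\end{equation}
The right-hand sides of \eqref{eq:slowstep} at the earlier indices therefore add up
to at most $C\varepsilon W_0$. The map $\Phi_{\varepsilon T}$ has Lipschitz constant
at most $1+C\varepsilon$ on $\mathcal K_1$, so the discrete Gronwall inequality yields
\begin{equation}\label{eq:b2}
|z_k-\Phi_{k\varepsilon T}(z_0)|\le C\varepsilon W_0 .
\end{equation}
Under \eqref{eq:start}, $W_0$ is bounded. For small $\varepsilon$,
\eqref{eq:open}, \eqref{eq:b1}, and \eqref{eq:b2} imply \eqref{eq:tube} at index $k$.
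By induction, these bounds hold up to $k_*$.

Now $|\Phi_S(z_0)-\Phi_{k_*\varepsilon T}(z_0)|\le C\varepsilon W_0$. By
\eqref{eq:open} and \eqref{eq:quarter}, for small $\varepsilon$,
\[
z_{k_*}\in\mathcal K_0,\qquad \eta_{k_*}\le R/2,\qquad
W_{k_*}\le\big(\tfrac14+\beta^{k_*}+C\varepsilon\big)W_0\le\tfrac12W_0 .
\]
So \eqref{eq:start} is restored and the error is halved after a time
$k_*T\le S/\varepsilon$. Iterating proves \eqref{eq:main}, with $\lambda=(\ln2)/S$,
for all data that satisfy \eqref{eq:start}.

\emph{Step 4: initial transient.} The unprobed solution from
$(x^\circ,z^\circ,\vartheta^\circ)$ tends to $x^+$. Choose $k_0$ such that it has
$\eta_{k_0}<R/8$. Recall that $R$ does not depend on $a$, and that $X$ is locally
Lipschitz also where a cable is slack. By continuous dependence, there are
$a_0\in(0,a_1]$ and a compact neighborhood $\mathcal N$ of
$(x^\circ,z^\circ,\vartheta^\circ)$, on which $z\in\operatorname{int}\mathcal K_0$ and
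$\vartheta\in\mathcal U$, such that the frozen solutions from $\mathcal N$ have
$\eta_{k_0}\le R/4$ for $0\le a\le a_0$.

Fix $a\in(0,a_0]$. As $\varepsilon\to0$, the solutions of \eqref{eq:cl} converge to
the frozen ones, uniformly on $[0,k_0T]\times\mathcal N$. So they satisfy
\eqref{eq:start} at time $k_0T$ if $\varepsilon$ is small. On $[0,k_0T]$, Gronwall's
inequality bounds their distance from $(x^*(t),z^*)$ by a constant times its initial
value. Applying Step~3 from time $k_0T$ proves \eqref{eq:main} on $\mathcal N$.
\end{proof}

\begin{rmk}
One tuning $(\Omega,a,\varepsilon)$ serves all the plants in $\mathcal C$, and the
limit error is zero for that fixed tuning. If $\mathcal C$ contains a neighborhood
of $(x^+(z^*,\vartheta),z^*,\vartheta)$, then, for small $a$, \eqref{eq:main} also
states that the target motion is exponentially stable. The motion of the robots that
Theorem~\ref{thm:rest} requires has amplitude $O(a)$, and can thus be made
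arbitrarily small.
\end{rmk}

\begin{rmk}
The bar in the experiments of~\cite{source} has $L=2$~m and $m=0.3$~kg. Take it
uniform and without spin, with a level desired attitude and $t_L=1.5$~N. By
\eqref{eq:nplus}, a $10\%$ error on the mass alone leaves a pitch error of about
$5.6^\circ$ under \eqref{eq:old}. Reducing it to $0.5^\circ$ would take
$t_L\approx17$~N, almost six times the weight of the bar. Theorem~\ref{thm:main}
gives zero error at $t_L=1.5$~N, and \eqref{eq:slow} allows any
$\Omega\le0.68$~rad/s.
\end{rmk}

\section{Conclusions}\label{sec:concl}
We have studied two aerial robots that hold an axisymmetric beam without explicit
communication, load sensing, or accurate parameters. If the robots stay at rest,
their measurements cannot exclude an attitude error. A small oscillation of the
internal force, combined with slow local adaptation, removes both the attitude and
the position error. The convergence is exponential and semiglobal, for any
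non-vertical desired attitude and any positive mean internal force.

The results are theoretical and have not been tested in simulation or on hardware.
The thresholds $a_0$ and $\varepsilon_0$ come from compactness arguments and are not
explicit. The guaranteed rate is proportional to $\varepsilon$, and the demodulation
amplifies measurement noise when $a$ is small. Quantitative tuning rules are
therefore the natural next step. Biased force measurements, loads without axial
symmetry, and teams of more than two robots are not covered by the present proofs.

\begin{thebibliography}{99}
\bibitem{tagliabue} A.~Tagliabue, M.~Kamel, R.~Siegwart, and J.~Nieto, ``Robust
collaborative object transportation using multiple MAVs,'' \emph{Int. J. Robotics
Research}, 2019, arXiv:1711.08753.
\bibitem{tognon} M.~Tognon, C.~Gabellieri, L.~Pallottino, and A.~Franchi, ``Aerial
co-manipulation with cables: The role of internal force for equilibria, stability,
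and passivity,'' \emph{IEEE Robotics and Automation Letters}, vol.~3, 2018.
\bibitem{source} C.~Gabellieri, M.~Tognon, D.~Sanalitro, and A.~Franchi,
``Equilibria, stability, and sensitivity for the aerial suspended beam robotic
system subject to parameter uncertainty,'' \emph{IEEE Trans. Robotics}, 2023,
arXiv:2302.07031.
\bibitem{bias} C.~Gabellieri, M.~Tognon, D.~Sanalitro, and A.~Franchi, ``Force-based
pose regulation of a cable-suspended load using UAVs with force bias,'' in
\emph{IEEE/RSJ Int. Conf. Intelligent Robots and Systems}, 2023.
\bibitem{pereira} P.~O. Pereira and D.~V. Dimarogonas, ``Pose stabilization of a bar
tethered to two aerial vehicles,'' \emph{Automatica}, vol.~112, 2020.
\bibitem{xu} L.~Xu, H.~Lu, J.~Wang, X.~Guo, and L.~Guo, ``Force-coordination control
for aerial collaborative transportation based on lumped disturbance separation and
estimation,'' arXiv:2304.00193, 2023.
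\bibitem{haji} H.~Hajieghrary, B.~Walter, P.~Schmitt, and M.~Hurtado, ``Decentralized
geometric control for cable-suspended payload transport with adaptive mass
estimation,'' arXiv:2607.00024, 2026.
\bibitem{culbertson} P.~Culbertson, J.-J. Slotine, and M.~Schwager, ``Decentralized
adaptive control for collaborative manipulation of rigid bodies,'' \emph{IEEE Trans.
Robotics}, 2021, arXiv:2005.03153.
\bibitem{vangoor} P.~van Goor, C.~Gabellieri, and A.~Franchi, ``The geometry of
coordinated trajectories for non-stop flying carriers holding a cable-suspended
load,'' arXiv:2603.17225, 2026.
\bibitem{buffington} J.~Buffington, P.~Chandler, and M.~Pachter, ``On-line system
identification for aircraft with distributed control effectors,'' \emph{Int. J.
Robust and Nonlinear Control}, vol.~9, 1999.
\bibitem{francis} B.~A. Francis and W.~M. Wonham, ``The internal model principle of
control theory,'' \emph{Automatica}, vol.~12, 1976.
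\bibitem{krstic} M.~Krsti\'c and H.-H. Wang, ``Stability of extremum seeking feedback
for general nonlinear dynamic systems,'' \emph{Automatica}, vol.~36, 2000.
\bibitem{riedle} B.~D. Riedle and P.~V. Kokotovi\'c, ``Integral manifolds of slow
adaptation,'' \emph{IEEE Trans. Automatic Control}, vol.~31, 1986.
\bibitem{teel} A.~R. Teel, L.~Moreau, and D.~Ne\v{s}i\'c, ``A unified framework for
input-to-state stability in systems with two time scales,'' \emph{IEEE Trans.
Automatic Control}, vol.~48, 2003.
\bibitem{khalil} H.~K. Khalil, \emph{Nonlinear Systems}, 3rd~ed. Prentice Hall, 2002.
\end{thebibliography}

\end{document}
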